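# A short convergence proof for discontinuous energy shaping of port-Hamiltonian systems with chained structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper a short proof is given of a theorem of Ferguson, Donaire, Renton and Middleton on two-input nonholonomic port-Hamiltonian (pH) systems with a global chained structure. The theorem states that their discontinuous control law drives the configuration to the origin from every initial state at which the law is defined. The geometric part of the proof is reduced to two observations about one polynomial. The analytic part is reduced to the Schwarz inequality and one integration by parts, with no invariance principle. The argument requires only continuity of the positive semi-definite physical damping matrix, and it also shows that the convergence is never exponential. The geometry is illustrated on a car-like vehicle.

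## 1 Introduction

Brockett's condition [2] prevents a nonholonomic system from being asymptotically stabilised at a point by smooth, time-invariant state feedback. Much of the work on this obstruction concerns systems in *chained form* [9], a class that includes the kinematic car. Astolfi [1] regulated these systems by means of a discontinuous change of coordinates. A smooth energy-based design for kinematic models was given in [12], with local conclusions in dimensions above three.

When inertia matters, the system can be described in the pH framework [11], where it is natural to assign a new potential energy and add damping. Non-smooth potentials were used for this purpose in [5] and, for the Chaplygin sleigh, in [3]. Ferguson, Donaire, Renton and Middleton [4] treated any number of degrees of freedom under a hypothesis that they called *chained structure*. Their control law is singular on a hypersurface $z_1=0$. Their main result [4, Propositions 14 and 16] is that a solution starting off this hypersurface never reaches it, while its configuration tends to the origin.

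The proof in [4], which extends the one in [3], is the only proof of this result that we know. It carries the pH equations through three changes of variables, the last of which is justified by an induction on a matrix of reciprocal factorials. Arrival at the singularity in finite time is excluded by a contradiction on shrinking time intervals. Rest points are excluded by expanding the product of a Jacobian and an annihilator. Finally, the proof of LaSalle's theorem is adapted to the singular dynamics.

In this paper the same result is proved, for the same control law and the same gains, by a more direct route. The singular coordinates are read as the coefficients of a polynomial. Counting its zeros shows that the coordinates are well defined, and differentiating along two allowed motions shows that the shaped force never vanishes. The energy balance then supplies two square-integrable signals. The first is $\frac{d}{dt}\ln|z_1|$, which keeps the solution off the singularity. The second is the velocity, which forces the shaped force to vanish at any accumulation point with $z_1\neq0$. No such point can therefore exist. The dynamics are never written in the singular coordinates, and neither uniqueness nor continuous dependence of solutions is used.

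The controller, the coordinates and the energy function are those of [4], but no result of that paper is assumed. The tools are classical. Polynomial paths for chained systems appear in [10], and the zero count is the usual uniqueness proof for Hermite interpolation. Identifying limit points by testing an equation on late time windows is a standard device for dissipative evolution equations [8]. See also [6, Section 6.4] for the use of a square-integrable velocity in damped gradient systems.

**Notation:** Gradients are column vectors, $e_i$ is the $i$th standard basis vector and $|\cdot|$ is the Euclidean norm. The $r$th derivative of a polynomial $P$ is $P^{(r)}$. We write $\Omega=\{z\in\mathbb R^n : z_1\neq0\}$.

## 2 Problem formulation

Let the configuration $q$ range over an open set $\mathcal Q\subseteq\mathbb R^n$ containing the origin, with $n\ge3$. It is subject to $n-2$ constraints

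$$G_c^\top(q)\dot q=0 \tag{1}$$

and evolves according to

$$\begin{aligned}
\dot q&=\nabla_{p_0}\mathcal H_0,\qquad 
\dot p_0=-\nabla_q\mathcal H_0-D_0\dot q+G_0u+G_c\lambda,\\
\mathcal H_0&=\tfrac12p_0^\top M_0^{-1}(q)p_0+\mathcal V(q).
\end{aligned} \tag{2}$$

Here $p_0$ is the momentum, $u\in\mathbb R^2$ is the input and $\lambda\in\mathbb R^{n-2}$ contains the Lagrange multipliers. The mass matrix $M_0$ is symmetric and positive definite, and $\begin{bmatrix}G_0(q)&G_c(q)\end{bmatrix}$ is invertible. The functions $M_0,G_0,G_c,\mathcal V$ are smooth. The damping matrix $D_0(q,p_0)\ge0$ need only be continuous.

**Problem statement:** For a system (1), (2) with a global chained structure, show that the control law of [4], if defined at the initial time, remains defined for all time and achieves $\lim_{t\to\infty}q(t)=0$.

## 3 Elimination of Lagrange multipliers

The reduced pH form of [11] and [4] is not needed. The classical projection onto the allowed velocities is enough.

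Let $Q(q)$ be a smooth $n\times2$ matrix whose columns form a basis of $\ker G_c^\top$. Then (1) says that $\dot q=Qv$, or $p_0=M_0Qv$, for a unique $v\in\mathbb R^2$. Put $M=Q^\top M_0Q>0$ and $G=Q^\top G_0$. The matrix $G$ is invertible because $\begin{bmatrix}G&0\end{bmatrix}=Q^\top\begin{bmatrix}G_0&G_c\end{bmatrix}$ has rank two.

Since $\ker Q^\top=\operatorname{im}G_c$, the momentum equation holds for some $\lambda$ exactly when it holds after multiplication by $Q^\top$. Hence (1), (2) are equivalent to

$$\dot q=Qv,\qquad M\dot v=-Q^\top\nabla_q\mathcal V+Gu+B(q,v)v. \tag{3}$$

The last term stands for $-Q^\top\{\frac{d}{dt}(M_0Q)\,v+\nabla_q(\mathcal H_0-\mathcal V)+D_0Qv\}$. The first two terms in the braces are quadratic in $v$, so the matrix $B$ can be chosen continuous. Nothing else about $B$ will be used.

By (1), the constraint forces do no work, so

$$\dot{\mathcal H}_0=\dot q^\top(\nabla_q\mathcal H_0+\dot p_0)=-\dot q^\top D_0\dot q+v^\top Gu\le v^\top Gu. \tag{4}$$

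## 4 PH systems with chained structure

In this section the shaped potential of [4] is introduced, and the two facts needed about it are proved.

### 4.1 Chained structure

In coordinates $z=f_z(q)$ the kinematics become $\dot z=Q_zv$, where $Q_z=\frac{\partial f_z}{\partial q}Q$. The following restates [4, Definition 5].

**Definition 1.** A vector $\xi\in\mathbb R^n$ is *admissible* at $z$ if

$$\xi_j=z_{j-1}\xi_1,\qquad j=3,\dots,n. \tag{5}$$

The system has a *chained structure* if the columns of $Q_z(z)$ are admissible at every $z$.

The admissible vectors at $z$ form a plane. Since $Q_z$ has rank two, its columns span this plane when the system has a chained structure.

### 4.2 Discontinuous coordinate transformation

To each $w\in\mathbb R^n$ associate the polynomial

$$P_w(s)=\sum_{i=3}^n w_i\,\frac{s^{\,n+i-4}}{(n+i-4)!}, \tag{6}$$

which involves only the powers $s^{n-1},\dots,s^{2n-4}$. Define $z=F(w)$ by

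$$z_1=w_1,\qquad z_2=P_w^{(n-2)}(w_1)+w_1w_2,\qquad z_j=P_w^{(n-j)}(w_1)\quad(3\le j\le n). \tag{7}$$

As $P_w^{(n-j)}(w_1)=\sum_{i=3}^n w_iw_1^{\,i+j-4}/(i+j-4)!$, this is the map $f_w^{-1}$ of [4, Eq. (22)]. Every component of $F(w)$ is $w_1$ times a polynomial in $w$.

**Lemma 2.** *The map $F$ restricts to a diffeomorphism of $\Omega$ onto $\Omega$.*

**Proof.** We have $z_1=w_1$ and $(z_2,\dots,z_n)^\top=A(w_1)(w_2,\dots,w_n)^\top$, where $A$ is a square matrix of polynomials. It suffices to show that $A(w_1)$ has trivial kernel when $w_1\neq0$.

If $z_2=\dots=z_n=0$, then $P_w$ vanishes to order at least $n-2$ at $w_1$. It also vanishes to order at least $n-1$ at $0$. These $2n-3$ zeros exceed the degree bound $2n-4$, so $P_w=0$. Thus $w_3=\dots=w_n=0$, and $w_2=z_2/w_1=0$. ∎

Fix $L=\operatorname{diag}(l_1,\dots,l_n)$ with every $l_i>0$. By Lemma 2, a smooth potential $\mathcal V_d$ is defined on $\Omega$ by

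$$\mathcal V_d(F(w))=\tfrac12w^\top Lw. \tag{8}$$

**Lemma 3.** *If the system has a chained structure, then $Q_z^\top\nabla_z\mathcal V_d\neq0$ wherever $z_1\ne0$.*

**Proof.** Otherwise $\nabla_z\mathcal V_d$ is orthogonal to every admissible vector at some $z=F(w)$ with $w_1\ne0$. Differentiating (8) gives $(\nabla_z\mathcal V_d)^\top\,\partial F/\partial w_i=l_iw_i$. Hence $w_i=0$ whenever $\partial F/\partial w_i$ is admissible at this point.

The vector $\partial F/\partial w_2=w_1e_2$ is admissible, so $w_2=0$. With $w_2=0$, (7) gives

$$\frac{\partial F_1}{\partial w_1}=1,\qquad \frac{\partial F_j}{\partial w_1}=P_w^{(n-j+1)}(w_1)=z_{j-1}\quad(3\le j\le n).$$

Thus $\partial F/\partial w_1$ is admissible as well, and $w_1=0$. This is a contradiction. ∎

The derivative relation between consecutive components of $F$ was noted in [4, Eq. (23)]. The order of the two deductions, first $w_2=0$ and then $w_1=0$, is that of [4, Lemma 15].

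## 5 Stabilisation via potential energy shaping and damping injection

The standing hypothesis is [4, Assumption 9], with the global nature of the coordinates written out.

**Assumption 4.** There is a diffeomorphism $f_z:\mathcal Q\to\mathbb R^n$ with $f_z(0)=0$ such that the system has a chained structure in the coordinates $z=f_z(q)$.

From now on functions of $q$ are regarded as functions of $z$. By the chain rule, $Q^\top\nabla_q=Q_z^\top\nabla_z$.

### 5.1 Stabilising control law

Let $k>0$ and let $\hat D\in\mathbb R^{2\times2}$ be positive definite. For $z\in\Omega$, the control law is

$$u=-G^{-1}\Big\{Q_z^\top\nabla_z(\mathcal V_d-\mathcal V)+\Big[\hat D+\frac{k}{z_1^2}Q_z^\top e_1e_1^\top Q_z\Big]v\Big\}. \tag{9}$$

Substituting (9) into (3) gives a closed loop of the form

$$\dot z=Q_z(z)v,\qquad \dot v=g(z)+R(z,v)v, \tag{10}$$

where $R$ is continuous on $\Omega\times\mathbb R^2$ and $g=-M^{-1}Q_z^\top\nabla_z\mathcal V_d$. The function $g$ is continuous on $\Omega$ and, by Lemma 3, has no zero there.

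The shaped energy is

$$\mathcal H_d=\mathcal H_0-\mathcal V+\mathcal V_d=\tfrac12v^\top Mv+\tfrac12w^\top Lw.$$

Since $e_1^\top Q_zv=\dot z_1$, (4) and (9) give

$$\dot{\mathcal H}_d\le-v^\top\hat Dv-k\Big(\frac{\dot z_1}{z_1}\Big)^2. \tag{11}$$

**Remark 5.** The law (9) is exactly [4, Eq. (30)]. That paper uses $w=f_w(z)=F^{-1}(z)$, $p=Q^\top p_0=Mv$ and $Q_w=\frac{\partial f_w}{\partial z}Q_z$. In its notation, $\nabla_p\mathcal H_w=v$, $Q_w^\top\nabla_w=Q_z^\top\nabla_z$ and $Q_w^\top e_1=Q_z^\top e_1$. Its closed loop is therefore (10) written in the variables $(w,p)$.

### 5.2 Stability analysis

Only the basic existence theorem for differential equations is needed [7, Chapter II, Theorems 2.1 and 3.1]. For a continuous vector field on an open set, every initial state has at least one maximal forward solution, and such a solution exists for all future time unless it leaves every compact subset.

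The last term of (11) shows that the control law remains defined.

**Proposition 6.** *Let Assumption 4 hold. Consider any maximal solution of (10) with $z_1(t_0)\neq0$, and let $E=\mathcal H_d(t_0)$. The solution exists for all $t\ge t_0$ and remains in the set $\{\mathcal H_d\le E,\ z_1\neq0\}$. The signals $w,z,v$ are bounded, $v$ is square integrable, and*

$$|z_1(t)|\ge|z_1(t_0)|\exp\Big(-\sqrt{E(t-t_0)/k}\Big). \tag{12}$$

**Proof.** Let $[t_0,T)$ be the interval of existence in $\Omega\times\mathbb R^2$. On this interval, (11) integrates to

$$\mathcal H_d(t)+\int_{t_0}^t v^\top\hat Dv\,d\tau+k\int_{t_0}^t\Big(\frac{\dot z_1}{z_1}\Big)^2d\tau\le E.$$

All three terms are non-negative, so $v$ is square integrable and $w$ is bounded. Then $z=F(w)$ stays in a compact subset of $\mathbb R^n$. On that subset $M$ is uniformly positive definite, so $v$ is bounded too. By the Schwarz inequality,

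$$\Big|\ln\frac{z_1(t)}{z_1(t_0)}\Big|=\Big|\int_{t_0}^t\frac{\dot z_1}{z_1}\,d\tau\Big|\le\sqrt{E(t-t_0)/k},$$

which gives (12). If $T$ were finite, these bounds would confine the solution to a compact subset of $\Omega\times\mathbb R^2$. Hence $T=\infty$. ∎

Convergence now follows by averaging the equation of motion over a unit of time.

**Proposition 7.** *Let Assumption 4 hold. Along every maximal solution of (10) with $z_1(t_0)\neq0$,*

$$w_1(t)\to0,\qquad z(t)\to0,\qquad q(t)\to0\qquad\text{as }t\to\infty.$$

**Proof.** Suppose that $z_1$ does not tend to zero. As $z$ is bounded, there are times $t_m\to\infty$ with $z(t_m)\to\bar z\in\Omega$. As $v$ is square integrable,

$$\varepsilon_m:=\int_0^1|v(t_m+s)|\,ds\le\Big(\int_{t_m}^\infty|v|^2dt\Big)^{1/2}\to0.$$

Since $\dot z=Q_zv$ and $Q_z$ is bounded along the solution, it follows that $z(t_m+s)\to\bar z$ uniformly for $s\in[0,1]$. For large $m$, the state on these windows therefore lies in a fixed compact subset of $\Omega\times\mathbb R^2$, on which $R$ is bounded.

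Evaluate $g(z)=\dot v-Rv$ at time $t_m+s$, multiply by $s(1-s)$ and integrate by parts:

$$\int_0^1s(1-s)\,g(z)\,ds=\int_0^1\big[(2s-1)v-s(1-s)Rv\big]\,ds.$$

The left side tends to $g(\bar z)/6$, and the right side is $O(\varepsilon_m)$. Hence $g(\bar z)=0$, contrary to Lemma 3.

Thus $w_1=z_1\to0$. Each component of $z=F(w)$ is $w_1$ times a polynomial in the bounded vector $w$, so $z\to0$. Finally, $q=f_z^{-1}(z)\to0$. ∎

Lemma 2 and Propositions 6 and 7 contain Propositions 8, 14 and 16 of [4], respectively.

**Remark 8.** None of these solutions has $q(t)\to0$ exponentially. Since $f_z$ is Lipschitz near the origin, $z_1$ would then decay exponentially as well, which (12) forbids.

## 6 Car-like system example

The two lemmas have a direct meaning for the vehicle of [4, Section 6]. Let $(x,y)$ be the position of the rear wheel, $\theta$ the heading, $\phi$ the steering angle and $l$ the wheelbase. On the region $|\theta|,|\phi|<\pi/2$, the rolling constraints are

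$$\dot y=\dot x\tan\theta,\qquad \dot\theta=\tfrac1l\,\dot x\sec\theta\tan\phi.$$

The coordinates $z=(x,\ \tfrac1l\sec^3\theta\tan\phi,\ \tan\theta,\ y)$ of [9] map this region diffeomorphically onto $\mathbb R^4$. They turn the constraints into $\dot z_3=z_2\dot z_1$ and $\dot z_4=z_3\dot z_1$, so Assumption 4 holds.

For $x\neq0$, Lemma 2 selects the unique curve

$$P_w(s)=\tfrac16w_3s^3+\tfrac1{24}w_4s^4$$

whose graph passes through the rear wheel and is tangent to the heading. The coordinate $w_2$ vanishes exactly when the steering angle matches the curvature of this graph.

Lemma 3 says that the vehicle can always lower its shaped potential. If $w_2\ne0$, it can do so by steering on the spot. If $w_2=0$, it can do so by rolling along the graph towards the origin.

## 7 Conclusion

A self-contained proof has been given that the control law of [4] drives the configuration of a pH system with a global chained structure to the origin whenever $z_1(t_0)\neq0$. The proof rests on a zero count, two admissible directions and one dissipation inequality. It also shows that the momentum $p=Mv$ is bounded and square integrable. As in [4], no claim is made about convergence of the momentum or boundedness of the control action.
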